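# Limits of Switching in Dynamic Gaussian Process Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online ensembles of Gaussian processes (GPs) cope with change in two ways: each expert lets its parameters follow a random walk, and a meta-learner moves weight among the experts. Lu, Karanikolas and Giannakis claimed that the second device alone gives $O(\log T)$ switching regret over $T$ slots. This paper determines what the two devices can achieve. The setting is log-loss regression with a common Gaussian likelihood, bounded data and benchmarks, isotropic experts updated on every datum, and weights that depend on past data only.

With static experts one switch costs $\Omega(T)$, so the claim fails. With random-walk experts on any fixed random-feature dictionary, and prior variances bounded away from zero, it costs $\Omega(\sqrt T)$ however many experts are used. For $S$ switches and adversarial $d$-dimensional features, with $T/S$ large and $\log\log(T/S)\lesssim d\le\sqrt{T/S}$, the best worst-case regret over all random-walk ensembles is $\Theta(d^{1/4}\sqrt{ST})$. One tuned filter already attains it. In the same range, allowing mean reversion lowers the best regret to $d^{1/3}S^{2/3}T^{1/3}$, with bounds matching up to logarithmic factors.

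**Index Terms:** Gaussian processes, ensemble learning, Kalman filtering, switching regret, lower bounds

## 1 Introduction

Random features (RFs) turn GP regression into Bayesian linear regression, which can be run online at a fixed cost per datum. The incremental ensemble (IE-) GP of [1] runs several such learners in parallel and mixes their predictive densities. Its switching variant, SIE-GP, places a Markov chain on the index of the active expert. Its dynamic variant lets each expert's parameters follow a random walk, so that the expert becomes a Kalman filter. The two are combined in DSIE-GP [1, Remark 1].

According to [1, Theorem 2], SIE-GP has $O(\log T)$ regret against a benchmark that switches a bounded number of times. No bound is given for DSIE-GP, but there is reason to expect a good one. A bank of filters offers every memory length, so the meta-learner could follow a fast filter just after a change and slower ones later.

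This paper shows that such a strategy fails for random-walk experts in the worst case. The cause is confounding. When a jump in level coincides with a small shift of the input, a filter explains the data by a steep slope, and it is slow to unlearn that slope. An adversary can plant this error in the slow filters and expose it later, when the fast filters are too uncertain to help.

### 1.1 Related works

**Ensembles of filters.** Waxman and Djurić [2] extend [1] to arbitrary basis expansions and use switching to combine static and random-walk experts. Kalman filters are also aggregated in [3], [4]. The Markov weight update is the fixed-share rule [5].

**Experts that learn.** Closest in spirit is the work of Koolen and van Erven [6]. They distinguish experts trained on all data from experts trained on their own segment, and show by example that the difference can be large. Schemes that restart their learners pay only logarithmically in $T$ per switch [7], [8]. The question here is what any weighting can achieve when the learners are never restarted.

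**Tracking bounds.** Regret upper bounds for Kalman-like and kernelized trackers appear in [9], [10], and for discounted least squares in [13], [14]. Forecasters that are linear in the labels are known to be suboptimal for signals with jumps [11], [12]. That limitation concerns a single filter, since a mixture with data-dependent weights is nonlinear. We know of no earlier switching-regret lower bound that holds for all banks of random-walk filters and all past-dependent weights. The mean-reverting and forgetting updates used below are taken from [15] and [16].

### 1.2 Contributions

All results assume a common Gaussian likelihood and bounded data. The lower bounds for dynamic experts also assume that the weights do not use the current input.

- **c1)** Static experts incur linear regret after one switch, which refutes the logarithmic rate claimed for SIE-GP (Proposition 1).
- **c2)** On any fixed RF dictionary with prior variances bounded below, DSIE-GP incurs $\Omega(\sqrt T)$ regret after one switch. Two distinct inputs suffice (Theorem 1).
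- **c3)** For adversarial features and arbitrary prior variances, lower bounds in $T$, $S$ and $d$ are proved for random-walk and autoregressive experts (Theorem 2).
- **c4)** In the range of the table below, these are matched by banks of $O(\log T)$ experts, up to logarithms in the autoregressive case (Theorem 3).

The table holds for large $T/S$ and $4+4\log_2\log_2(T/S)\le d\le\sqrt{T/S}$.

| Experts | Every ensemble incurs | Some ensemble achieves |
|---|---|---|
| Static | $\Omega(T)$ | – |
| Random walk | $\Omega(d^{1/4}\sqrt{ST})$ | $O(d^{1/4}\sqrt{ST})$ |
| Autoregressive | $\Omega(d^{1/3}S^{2/3}T^{1/3})$ | the same, times $O(\log^2T)$ |
| Stabilized forgetting | – | $O(Sd\log^2T)$ |

**Notation.** Write $\|z\|_A^2=z^\top Az$, and $\preceq$ for the positive semidefinite order. The letter $d$ denotes the feature dimension, which is $2n_{\rm RF}$ in [1]. Constants are not optimized.

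## 2 Preliminaries and background

### 2.1 Kalman experts

At slot $t$ an expert sees a feature vector $\phi_t=\phi(x_t)\in\mathbb R^d$ and predicts the label $y_t$. For frequencies $\omega_1,\dots,\omega_{n_{\rm RF}}$, the RF map of [1] satisfies

$$\phi(x)^\top\phi(x')=n_{\rm RF}^{-1}\sum_i\cos\big(\omega_i^\top(x-x')\big),$$

so its features have unit norm.

An *autoregressive* (AR) expert has parameters $\sigma^2>0$, $a\in[0,1]$ and $q\ge0$, with $a+q>0$. Its model is

$$\theta_1\sim\mathcal N(0,\sigma^2I),\qquad\theta_{t+1}\sim\mathcal N(a\theta_t,qI),\qquad y_t\sim\mathcal N(\phi_t^\top\theta_t,1).$$

It is a *random-walk* (RW) expert if $a=1$, and *static* if also $q=0$.

Starting from $\mu_1=0$ and $P_1=\sigma^2I$, it predicts the density $p_t=\mathcal N(\hat y_t,1+v_t)$, where $\hat y_t=\phi_t^\top\mu_t$ and $v_t=\phi_t^\top P_t\phi_t$. It incurs the loss $l_t=-\log p_t(y_t)$, and then performs a correction and a time update:

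$$(P_t^+)^{-1}=P_t^{-1}+\phi_t\phi_t^\top,\qquad\mu_t^+=\mu_t+P_t^+\phi_t(y_t-\hat y_t),\tag{1}$$

$$\mu_{t+1}=a\mu_t^+,\qquad P_{t+1}=a^2P_t^++qI.\tag{2}$$

### 2.2 Meta-learner and switching regret

A *bank* is a finite set of $M$ experts, each updated at every slot. The meta-learner chooses a probability vector $(w_t^m)_{m\le M}$ and incurs $\ell_t=-\log\sum_mw_t^mp_t^m(y_t)$. With $\mathcal L(z;y)=\frac12(y-z)^2+\frac12\log2\pi$, its switching regret is

$$\mathcal R_S(T)=\sum_{t=1}^T\ell_t-\min_{u_1,\dots,u_T}\sum_{t=1}^T\mathcal L(\phi_t^\top u_t;y_t).\tag{3}$$

The minimum is over sequences with $\|u_t\|\le1$ that change value at most $S$ times. If the experts use different feature maps, the benchmark may use any one of them.

Two assumptions will be used.

- **(as1)** Experts and benchmark share the unit-variance Gaussian likelihood, $\|\phi_t\|\le1$, and $|y_t|\le1$.
- **(as2)** The weights $w_t^m$ are functions of the data observed before slot $t$.

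Assumption (as2) covers Bayesian model averaging and the Markov weights of [1] with any transition matrix. The bank and the weighting rule may depend on $T$, $S$ and $d$.

The analysis rests on the standard least-squares potentials

$$\Phi_t(u)=\|\mu_t-u\|^2_{P_t^{-1}},\qquad\Phi_t^+(u)=\|\mu_t^+-u\|^2_{(P_t^+)^{-1}}.$$

**Lemma 1.** *For all vectors $u,\psi$,*

$$l_t-\mathcal L(\phi_t^\top u;y_t)=\tfrac12\big[\log(1+v_t)+\Phi_t(u)-\Phi_t^+(u)\big],\tag{4}$$

$$\Phi_t^+(u)\le\Phi_t(u)+(y_t-\phi_t^\top u)^2,\tag{5}$$

$$\big(\psi^\top(\mu_t-u)\big)^2\le(\psi^\top P_t\psi)\,\Phi_t(u).\tag{6}$$

*For an RW expert, $\Phi_{t+1}(u)\le\Phi_t^+(u)$. Moreover, if $P_t^+\preceq\bar pI$ and $q>0$, then for all $u'$,*

$$\Phi_{t+1}(u)\le\frac{\Phi_t^+(u)}{1+q/\bar p},\qquad\Phi_{t+1}(u')\le\Phi_t^+(u)+\frac{\|u'-u\|^2}{q}.\tag{7}$$

**Proof:** See Sec. 6.1.

## 3 Lower bounds

In every construction the benchmark fits the labels exactly, so the regret at slot $t$ is $\rho_t=\ell_t-\frac12\log2\pi$. Define the *deficit* of expert $m$ as $\Gamma_t^m=1-\sqrt{2\pi}\,p_t^m(y_t)$. An expert has a deficit if it is either wrong or uncertain, and mixing cannot remove it.

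**Lemma 2.** *One has $\Gamma_t^m\ge0$ and $\rho_t\ge\sum_mw_t^m\Gamma_t^m$. For $\delta,\nu\in[0,1]$:*

- *if $|y_t-\hat y_t^m|\ge\delta$, then $\Gamma_t^m\ge\delta^2/3$;*
- *if $v_t^m\ge\nu$, then $\Gamma_t^m\ge\nu/4$.*

*If the data are random, (as2) gives*

$$\mathbb E[\rho_t\mid\text{past}]\ge\min_m\mathbb E[\Gamma_t^m\mid\text{past}].\tag{8}$$

**Proof:** See Sec. 6.1.

### 3.1 Static experts

**Proposition 1.** *Under (as1), there is a sequence with a single input on which every bank of static experts with unit-norm features has $\mathcal R_1(T)\ge\lfloor T/2\rfloor/12$, whatever the weights.*

**Proof:** See Sec. 6.1.

**Remark 1.** This contradicts the $O(\log T)$ conclusion of [1, Theorem 2] for the Gaussian likelihood, which [1] lists as admissible. The gap is in the proof of [1, Lemma 3]. It equates the loss along a sequence of experts with the negative log marginal likelihood given that sequence. This would hold if each expert were updated only on its own slots, whereas SIE-GP updates all experts on all slots.

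### 3.2 Random-walk experts with random features

The next lemma shows that an RW expert remains confident about an input it no longer sees, provided it keeps seeing a nearby one.

**Lemma 3.** *Let $\psi^0,\psi^1$ be unit vectors with inner product $1-h$, and let $s+L\le t\le s+N$. Suppose that $[s-L,s)$ contains at least $n$ slots with feature $\psi^0$. Suppose also that each of $[s,s+L)$ and $[t-L,t)$ contains at least $n$ slots with feature $\psi^1$. Then every RW expert satisfies*

$$(\psi^i)^\top P_t\psi^i\le12(1/n+qL)+8hqN,\qquad i=0,1.$$

**Proof:** See Sec. 6.2.

**Theorem 1.** *Fix finitely many RF maps, each with a nonzero frequency, and fix $\sigma_0>0$. There are $c>0$ and $T_0$, depending only on these, with the following property. Let $T\ge T_0$, and take any bank of RW experts that use these maps, with prior variances at least $\sigma_0^2$ and arbitrary values of $q$. Under (as1)–(as2), for every meta-learner there is a sequence with two distinct inputs on which*

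$$\mathcal R_1(T)\ge c\sqrt T.$$

**Proof:** See Sec. 6.3.

Informally, the label jumps from $0$ to $1/2$ just as the input moves by about $T^{-1/4}$. Filters with $q\lesssim1/T$ attribute the jump to the move, and so mispredict about $\sqrt T$ later visits to the old input. Filters with $q\gtrsim1/T$ pay about $T^{-1/2}$ per slot for their uncertainty. The visits come at random times, so the meta-learner cannot switch filters in time.

**Remark 2.** The benchmarks in Proposition 1 and Theorem 1 take only two values. The nonzero one can be replaced by a function of bounded norm in the reproducing kernel Hilbert space of the exact kernel. The regularized per-segment fits used in [1] therefore change these bounds by only $O(1)$.

### 3.3 Many switches and arbitrary priors

Theorem 1 uses the prior variance to make a steep slope plausible. If $\sigma^2$ is arbitrary, or if there are many switches, each range of $q$ needs a slope of its own. Now let all experts share one feature vector, chosen by the adversary on the unit sphere of $\mathbb R^d$. Put

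$$\alpha_k=\frac{2^{k+1}}{2^{k+2}-1},\qquad k=0,1,2,\dots$$

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ such that the following holds whenever $S\ge1$, $T/S\ge N_0$ and $4\le d\le\sqrt{T/S}$. Under (as1)–(as2), for every bank and meta-learner, some sequence forces the following regret.*

*(a) For AR experts, $\mathcal R_S(T)\ge c\,d^{1/3}S^{2/3}T^{1/3}$.*

*(b) For RW experts, and any integer $0\le k\le\log_2\log_2(T/S)$ with $d\ge4k+4$,*

$$\mathcal R_S(T)\ge c\,T\big(\sqrt d\,S/T\big)^{\alpha_k}.$$

*(c) For RW experts and $d\ge4+4\log_2\log_2(T/S)$, $\mathcal R_S(T)\ge c\,d^{1/4}\sqrt{ST}$.*

**Proof:** See Sec. 6.4.

For fixed $d$ and $S$, part (b) gives the exponents $1/3,\ 3/7,\ 7/15,\dots$ in $T$. These approach $1/2$ geometrically as $d$ grows.

## 4 Upper bounds

The meta-learner is now that of [1], with uniform initial weights. Its Markov chain leaves the current expert with probability $1/T$, moving to a uniformly chosen other expert. The product of its predictive densities is a mixture over expert paths. Hence, as in [5], every path $(i_t)$ with $S'$ switches satisfies

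$$\sum_t\ell_t\le\sum_tl_t^{i_t}+\log M+1+S'\log(MT).\tag{9}$$

Call an AR expert *stationary* if $q=\sigma^2(1-a^2)$. In that case $P_t\preceq\sigma^2I$ for all $t$. For contrast, consider also *stabilized forgetting* [16], which takes $\sigma^2=1$ and replaces (2) with

$$P_{t+1}^{-1}=\gamma(P_t^+)^{-1}+(1-\gamma)I,\qquad P_{t+1}^{-1}\mu_{t+1}=\gamma(P_t^+)^{-1}\mu_t^+,\tag{10}$$

where $\gamma\in[0,1)$. Two lemmas are needed.

**Lemma 4.** *Under (as1), an RW expert with $\sigma^2=1$ satisfies*

$$\sum_{t\le T}\log(1+v_t)\le d\log(1+T/d)+\sqrt{dqT(T+d)}.$$

*Over any $n$ consecutive slots, the sum is at most $\sqrt{d\sigma^2n}+n\sqrt{dq}$ for a stationary expert. Under (10) with $\gamma>0$, it is at most $d\log(1+T)+dn\log(1/\gamma)$.*

**Lemma 5.** *Fix $u$, and suppose that $\Phi_{t+1}(u)\le\Phi_t^+(u)/(1+\lambda)+b$ for all $t$, where $0<\lambda\le1$ and $b\ge0$. Let $W$ be a window of consecutive slots on which $\Phi_t(u)\le(1+\lambda)^{|W|-1}$. Then there is $s\in W$ such that, for all $t'\ge\max W$,*

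$$\sum_{t=s}^{t'}\big[\Phi_t(u)-\Phi_t^+(u)\big]\le1+2b(t'-s+1).$$

**Proofs:** See Sec. 6.5.

Lemma 5 takes the place of a restart. It finds a slot at which an expert can take over cheaply, whatever data it has seen before.

**Theorem 3.** *Assume (as1), $T\ge2$ and $d\le\sqrt T$. For each family below there is a bank of $O(\log T)$ experts, depending only on $T$ and $d$, that satisfies the stated bound for all data and all $1\le S\le T$.*

*(a) For RW experts, $\mathcal R_S(T)=O(d^{1/4}\sqrt{ST})$. The single expert with $\sigma^2=1$ and $q=S/(T\sqrt d)$ also achieves this.*

*(b) For stationary AR experts, $\mathcal R_S(T)=O(d^{1/3}S^{2/3}T^{1/3}\log^{2/3}T+S\log^2T)$.*

*(c) For stabilized forgetting, $\mathcal R_S(T)=O(Sd\log^2T)$.*

**Proof:** See Sec. 6.6.

Part (a) is a routine variant of the arguments in [9], [10]. Its role is to show that, in the range of Theorem 2(c), no ensemble of RW experts improves on one tuned filter by more than a constant factor. Parts (b) and (c) use a dyadic schedule in the spirit of [8]. Part (c) does not improve on restart-based rates. It shows that the lower bounds come from the experts' dynamics, since the same meta-learner does well once (2) is replaced by (10).

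## 5 Conclusions

Switching weights do not give logarithmic regret when the experts are static, random-walk or mean-reverting filters trained on all data. In the stated range of dimensions, the best rates for these families grow with $T$ as $T$, $T^{1/2}$ and, up to logarithms, $T^{1/3}$. Stabilized forgetting gives polylogarithmic regret per switch.

Theorems 1 and 2 do not cover weights that use the current input, expert-specific noise variances, anisotropic process noise, filters that exchange states [17], or the squared loss. For fixed $d$ and arbitrary prior variances, the exact exponent for RW banks remains open between that of Theorem 2(b) and $1/2$.

## 6 Proofs

### 6.1 Proofs of Lemmas 1 and 2 and Proposition 1

*Lemma 1.* The quadratic $u\mapsto\Phi_t(u)+(y_t-\phi_t^\top u)^2$ has Hessian $2(P_t^+)^{-1}$, minimizer $\mu_t^+$ and minimum $(y_t-\hat y_t)^2/(1+v_t)$. Therefore

$$\Phi_t^+(u)=\Phi_t(u)+(y_t-\phi_t^\top u)^2-\frac{(y_t-\hat y_t)^2}{1+v_t},$$

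which gives (4) and (5). Inequality (6) is Cauchy–Schwarz. Monotonicity and the first bound in (7) follow from $P_t^++qI\succeq(1+q/\bar p)P_t^+$.

The second bound in (7) follows from

$$\|z_1+z_2\|^2_{(A+B)^{-1}}\le\|z_1\|^2_{A^{-1}}+\|z_2\|^2_{B^{-1}}\qquad(A,B\succ0),\tag{11}$$

which is a consequence of $\|z\|^2_{A^{-1}}=\max_\xi(2\xi^\top z-\xi^\top A\xi)$. ∎

*Lemma 2.* We have

$$1-\Gamma_t^m=(1+v_t^m)^{-1/2}\exp\Big(-\frac{(y_t-\hat y_t^m)^2}{2(1+v_t^m)}\Big)\le1.$$

Also $\rho_t=-\log(1-\sum_mw_t^m\Gamma_t^m)\ge\sum_mw_t^m\Gamma_t^m$. Under (as2) the weights are determined by the past, which gives (8).

For $\delta\le1$, the function $(1+v)^{-1/2}e^{-\delta^2/(2(1+v))}$ is nonincreasing in $v\ge0$. An error of at least $\delta$ thus gives $\Gamma_t^m\ge1-e^{-\delta^2/2}\ge\delta^2/3$. A variance of at least $\nu$ gives $\Gamma_t^m\ge1-(1+\nu)^{-1/2}\ge\nu/4$. ∎

*Proposition 1.* Repeat one input $x$, with label $0$ for $\lceil T/2\rceil$ slots and label $1$ afterwards. The benchmark that switches from $0$ to $\phi(x)$ fits exactly. A static expert predicts

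$$\hat y_t=\frac{\sum_{s<t}y_s}{t-1+\sigma^{-2}}\le\frac12.$$

By Lemma 2, each of the last $\lfloor T/2\rfloor$ slots has $\rho_t\ge1/12$, and the others have $\rho_t\ge0$. ∎

### 6.2 Proof of Lemma 3

Fix the features and work in the expert's generative model. There, $\psi^\top P_t\psi$ is the minimum mean-square error for estimating $\psi^\top\theta_t$ from earlier labels, so any estimator gives an upper bound.

Write $f_r^i=(\psi^i)^\top\theta_r$. Let $A_0,A_1,A_2$ be the averages of the labels at $n$ of the specified slots in the three windows. They estimate $f_s^0$, $f_s^1$ and $f_t^1$, respectively, each with mean-square error at most $1/n+qL$. This proves the case $i=1$.

For $i=0$, put $Z=(\psi^1-\psi^0)^\top(\theta_t-\theta_s)$. Its variance is $2hq(t-s)\le2hqN$, and

$$f_t^0-(A_2-A_1+A_0)=(f_t^1-A_2)-(f_s^1-A_1)+(f_s^0-A_0)-Z.$$

The mean square of a sum of four terms is at most four times the sum of their mean squares. ∎

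### 6.3 Proof of Theorem 1

We may assume $\sigma_0\le1$. Put $\Delta=1/2$, $A=1000/\sigma_0^2$ and $\eta=\sigma_0^2/128$.

**Inputs.** Choose a direction $z$ such that every map has a frequency not orthogonal to $z$. Let $x^0=0$ and $x^1=rz$. For each map, $h=1-\phi(x^0)^\top\phi(x^1)$ is asymptotic to a positive multiple of $r^2$ as $r\to0$. So there is $H\ge1$, depending only on the maps, such that for large $T$ one can choose $r$ with

$$A/\sqrt T\le h\le HA/\sqrt T\le1\qquad\text{for every map.}$$

**Sequence.** Let $s=\lfloor T/2\rfloor+1$ and $B=\sqrt T/(2000H)$, and take $T$ large enough that $B\ge1$. Slots before $s$ carry $(x^0,0)$. Slots from $s$ on carry $(x^1,\Delta)$, with one exception.

Call the odd slots $t\ge3T/4$ *test slots*. At each of them, independently with probability $B/T$, the datum is replaced by the *probe* $(x^0,\Delta)$, provided fewer than $B$ probes have occurred. There are thus at most $2B$ probes. By Markov's inequality, the budget $B$ is never reached with probability at least $3/4$.

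The benchmark switches from $0$ to $\Delta(\phi(x^0)+\phi(x^1))/(2-h)$. This vector has norm at most $1$, and the fit is exact.

**Experts with $q>\eta/T$.** Let $\nu=\sqrt{\eta/T}$, which is at most $\sigma_0^2$ for large $T$. If $P_t\succeq\nu I$, then

$$P_{t+1}\succeq\Big(\frac{\nu}{1+\nu}+\nu^2\Big)I\succeq\nu I.$$

Hence $v_t\ge\nu$ always, and the deficit is at least $\nu/4$ at every slot.

**Experts with $q\le\eta/T$.** Put $\psi^i=\phi(x^i)$. At a test slot, apply Lemma 3 with $n=\lceil\sqrt T\rceil$, $L=2n$ and $N=T$, using the even slots of each window. This gives

$$(\psi^0)^\top P_t\psi^0\le60/\sqrt T+8h\eta\le h\sigma_0^2/8.$$

Let $g$ be the vector in the span of $\psi^0,\psi^1$ with $g^\top\psi^0=0$ and $g^\top\psi^1=\Delta$. Then $\|g\|^2=\Delta^2/(h(2-h))\le\Delta^2/h$. This fixed vector fits every datum except the probes, where its residual is $\Delta$. By Lemma 1,

$$\Phi_t(g)\le\frac{\Delta^2}{h\sigma_0^2}+2B\Delta^2.$$

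By (6),

$$(\mu_t^\top\psi^0)^2\le\frac{\Delta^2}{8}+\frac{h\sigma_0^2B}{4}\,\Delta^2\le\frac{\Delta^2}{4}.$$

A probe at slot $t$ is therefore mispredicted by at least $\Delta/2$, giving a deficit of at least $\Delta^2/12$.

**Conclusion.** At a test slot before the budget is reached, (8) gives

$$\mathbb E[\rho_t\mid\text{past}]\ge\min\Big\{\frac\nu4,\ \frac{B\Delta^2}{12T}\Big\}=\Omega(T^{-1/2}).$$

There are at least $T/8-1$ test slots, and $\rho_t\ge0$ everywhere. The expected regret is thus $\Omega(\sqrt T)$, and some realization attains this. ∎

### 6.4 Proof of Theorem 2

Part (c) follows from (b) with $k=\lfloor\log_2\log_2(T/S)\rfloor$, because then $\alpha_k-\frac12\le1/(2\log_2(T/S))$. One construction proves (b) and, with $k=0$, also (a).

**Parameters.** Let $K=\lceil S/2\rceil$, and let $N$ be the largest multiple of $8$ with $(K+400)N\le T$. Put $t_0=T-KN\ge400N$. For large $N_0$ we have $N=\Theta(T/S)$ and $KN\ge T/500$. Define

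$$D=\min\{\lfloor d/2\rfloor,\lfloor\sqrt N\rfloor\}=\Theta(d),\qquad\epsilon=(\sqrt D/N)^{\alpha_k}.$$

It suffices to force regret $\Omega(\epsilon T)$. Since $1/2\le\alpha_k\le2/3$ and $D\le\sqrt N$,

$$\epsilon\le N^{-3/8},\qquad\epsilon N\ge(DN)^{1/3}\ge\max\{D,N^{1/3}\}.\tag{12}$$

For $1\le j\le k+1$, put $\tau_j=16^{j-1}N\epsilon^{1-2^{j-k-2}}$. These numbers increase with $j$ and satisfy

$$\tau_1=\frac{\sqrt D}{\epsilon},\qquad\tau_{k+1}=16^kN\sqrt\epsilon,\qquad\frac{\tau_j^2}{\tau_{j+1}}=16^{j-2}\epsilon N.\tag{13}$$

With $c_0=2^{-30}$, define for $0\le j\le k$

$$G_j=2^{j+2},\qquad\Delta_j=2^{-j-1},\qquad\pi_j=c_04^j\epsilon,\qquad B_j=c_08^j\epsilon N.$$

For $1\le j\le k$, let $h_j=G_j\tau_{j+1}/N$. Because $2^k=O(\log N)$, (12) shows that for large $N_0$ we have $h_j\le1/8$, $B_j\ge1$ and $\sum_j\pi_j\le1/2$.

**Features.** Choose the following mutually orthogonal subspaces, of total dimension $2k+2+D\le d$:

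- an *idle* line, spanned by a unit vector;
- block $0$, spanned by a unit vector $\psi_0^0$;
- for $1\le j\le k$, block $j$, spanned by unit vectors $\psi_j^0,\psi_j^1$ with inner product $1-h_j$;
- $D$ *decoy* lines, spanned by unit vectors $e_0,\dots,e_{D-1}$.

Every feature will lie in one of these subspaces. By isotropy, each expert then splits into independent filters, one per subspace, and Lemma 1 applies to each.

**Labels.** The first $t_0$ slots are followed by $K$ periods of $N$ slots. The benchmark $u_t$ equals $u^*$ in the second half of each period, and $0$ otherwise. Here $u^*$ lies in the span of the blocks and has inner product $\Delta_j$ with each spanning vector of block $j$. Then $\|u^*\|^2\le2\sum_j\Delta_j^2<1$, and there are $2K-1\le S$ switches. The labels are $y_t=\phi_t^\top u_t$.

**Schedule.** Within the periods, slots $t\equiv2^{j+1}\pmod{G_j}$ are *anchors* of block $j$. For $j\ge1$, an anchor carries $\psi_j^0$ in the first half of a period and $\psi_j^1$ in the second. An anchor of block $0$ carries $\psi_0^0$ in the first half and is idle in the second.

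The $N/8$ odd slots in the last quarter of each period are *test slots*. At each one, independently, index $j$ is drawn with probability $\pi_j$, and a decoy is drawn with the remaining probability.

- If $j$ is drawn, the slot carries the *probe* $\psi_j^0$, with label $\Delta_j$. It is idle instead if block $j$ has already had at least $B_j$ probes in this period.
- If a decoy is drawn, the slot carries $e_i$, where $i\equiv(t-1)/2\pmod D$.

All remaining slots, including the first $t_0$, are idle. Block $j$ has at most $2B_j$ probes per period. By Markov's inequality, the probability that some budget is reached in a given period is at most $\sum_j\pi_jN/(8B_j)\le1/4$.

Write $Q_n=q\sum_{r<n}a^{2r}$. The following three claims hold at every test slot $t$, for every realization of the past.

**Claim A.** *If $Q_{2D}\ge2\epsilon^2$ and $Q_{t_0}\ge\epsilon$, the variance along the current decoy is at least $\nu=\epsilon/2$.*

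A decoy can appear only after slot $t_0$, and only in one residue class modulo $2D$. At the first such slot its variance is at least $Q_{t_0}\ge\nu$.

Suppose its variance is at least $\nu$ at one slot of the class. After a possible correction it is at least $\nu-\nu^2$. At the next slot of the class it is at least $a^{4D}(\nu-\nu^2)+Q_{2D}$.

Now $Q_{2D}\ge2\nu^2$, and also $Q_{2D}\ge(1-a^{4D})Q_{t_0}\ge2\nu(1-a^{4D})$. Averaging the two bounds gives $Q_{2D}\ge\nu^2+\nu(1-a^{4D})$. So the variance is again at least $\nu$.

**Claim B.** *If $Q_N\le1/(\epsilon N)$, the prediction at $\psi_0^0$ lies in $[0,\Delta_0/2]$.*

The case $a=0$ is trivial, so let $a>0$ and consider the scalar filter of block $0$. Its mean is $\mu_t=\sum_s\beta_sy_s$, where the sum runs over earlier slots at which $\psi_0^0$ appeared. A correction is a convex combination with gain $P_s/(1+P_s)$, and a time update multiplies the mean by $a$. Hence $0\le\beta_s\le P_s$ and $\sum_s\beta_s\le1$.

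*Probes in the current period.* From the start of the period, bound the variance by a sum $U+Q$, initially with $Q=0$. A correction maps $U$ to $U/(1+U)$ and leaves $Q$ unchanged, which is valid by subadditivity of $x/(1+x)$. A time update maps $(U,Q)$ to $(a^2U,a^2Q+q)$. After the $N/8$ anchors of the first half, $U\le8/N$. So throughout the second half,

$$P_s\le8/N+Q_N\le9/(\epsilon N).$$

These probes therefore have total coefficient at most $2B_0\cdot9/(\epsilon N)=18c_0$.

*Probes in earlier periods.* Tracking the ratio $\mu/P$ through (1)–(2) gives

$$\beta_s=P_t\prod_{r=s}^{t-1}\frac{a}{a^2+z_r},\qquad z_r=\frac q{P_r^+}.$$

The $r$th factor is at most $1$ exactly when $z_r\ge a(1-a)$. This condition persists once it holds, because then

$$z_{r+1}\ge\frac{z_r}{a^2+z_r}\ge1-a.$$

So $\beta_s$ is first nonincreasing and then nondecreasing in $s$. A probe's coefficient is therefore at most that of every first-half anchor in its own period, or at most that of every such anchor in the next period.

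Let $C_i$ be the total coefficient of these anchors in period $i$. Each probe of an earlier period $i$ has coefficient at most $8(C_i+C_{i+1})/N$. Since $\sum_iC_i\le1$, all earlier probes have total coefficient at most $32B_0/N\le32c_0$.

Only probes have nonzero labels, so $0\le\mu_t\le50c_0\Delta_0\le\Delta_0/2$.

**Claim C.** *For an RW expert with $\tau=q^{-1/2}\in[\tau_j,\tau_{j+1}]$, where $1\le j\le k$, the prediction at $\psi_j^0$ has absolute value at most $\Delta_j/2$.*

Work in block $j$, and drop the index $j$ from $h,G,B,\Delta,\psi^i$. Take $n=\lceil\tau\rceil\le2\tau$ and $L=nG\le2hN\le N/4$. Since $hqN=G\tau_{j+1}/\tau^2\ge G/\tau$,

$$1/n+qL\le3G/\tau\le3hqN.$$

Apply Lemma 3 to the anchors, with $s$ the first slot of the second half. At every slot in the last quarter of a period,

$$(\psi^i)^\top P_t\psi^i\le V:=44hqN,\qquad i=0,1.$$

A unit vector $\xi_0\psi^0+\xi_1\psi^1$ has $\xi_0^2+\xi_1^2\le1/h$. So at these slots $P_t^+\preceq P_t\preceq(2V/h)I=88qN\,I$.

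As in Sec. 6.3, let $g$ satisfy $g^\top\psi^0=0$ and $g^\top\psi^1=\Delta$, with $\|g\|^2\le\Delta^2/h$. It fits every anchor in every period. By (5), the corrections in one period add at most $2B\Delta^2$ to $\Phi(g)$. By (7), the time updates in the last quarter contract it by a total factor of at most

$$\big(1+1/(88N)\big)^{-N/4}\le352/353.$$

The other time updates do not increase it. At the start of the first period, $\Phi(g)\le\Delta^2/(hqt_0)$. Summing the geometric series over the periods gives

$$\Phi_t(g)\le\frac{\Delta^2}{hqt_0}+708B\Delta^2.$$

By (13), $hqNB\le G\tau_{j+1}B/\tau_j^2=2^{10}c_0$. Then (6) yields

$$(\mu_t^\top\psi^0)^2\le V\Phi_t(g)\le\Big(\frac{44N}{t_0}+44\cdot708\cdot2^{10}c_0\Big)\Delta^2\le\frac{\Delta^2}{4}.$$

**Every expert is covered.** For an RW expert, $Q_n=qn$, and there are three cases.

- If $q\le\tau_{k+1}^{-2}$, then $Q_N\le1/(\epsilon N)$ by (13), and Claim B applies.
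- If $q\ge\tau_1^{-2}=\epsilon^2/D$, then $Q_{2D}\ge2\epsilon^2$, and $Q_{t_0}\ge\epsilon^2N/D\ge\epsilon$ by (12). Claim A applies.
- Otherwise, Claim C applies.

For an AR expert and $k=0$, we have $\epsilon^3=D/N^2$. If Claim B does not apply, then $Q_N>1/(\epsilon N)$. The terms of $Q_n$ are nonincreasing, so $Q_{2D}\ge(2D/N)Q_N\ge2\epsilon^2$. Moreover $Q_{t_0}\ge Q_N\ge\epsilon$, because $\epsilon^2N=(D^2/N)^{1/3}\le1$. So Claim A applies.

**Conclusion.** Consider a test slot at which no budget has been reached in the current period. By Lemma 2, each expert has conditional expected deficit at least $\frac12\cdot\frac\epsilon8$ under Claim A. Under Claim B or C, it is at least $\pi_j\Delta_j^2/12=c_0\epsilon/48$. By (8),

$$\mathbb E\,\mathcal R_S(T)\ge\frac{KN}{8}\cdot\frac34\cdot\frac{c_0\epsilon}{48}=\Omega(\epsilon T),$$

and some realization attains this. ∎

### 6.5 Proofs of Lemmas 4 and 5

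*Lemma 4.* By (1), $\log(1+v_t)=\log\det P_t-\log\det P_t^+$. Consider first the slots $1,\dots,n$ for an RW or stationary expert.

A time update maps each eigenvalue $\xi$ of $(P_t^+)^{-1}$ to $\xi'=\xi/(1+z)$, where $z=a^2-1+q\xi$. In both cases $0\le z\le q\xi$, so

$$\log^2(1+z)\le\frac{z^2}{1+z}\le q(\xi-\xi').$$

A correction raises the trace of the precision matrix by at most $1$. Thus the sum of $\xi-\xi'$ over all slots and eigenvalues is at most

$$E:=n+\operatorname{tr}P_1^{-1}-\operatorname{tr}P_{n+1}^{-1},$$

and $\operatorname{tr}P_{n+1}^{-1}\le d/\sigma^2+n$. Telescoping, the AM–GM inequality and Cauchy–Schwarz give

$$\sum_{t\le n}\log(1+v_t)=\log\frac{\det P_1}{\det P_{n+1}}+\sum\log(1+z)\le d\log\Big(1+\frac{\sigma^2n}{d}\Big)+\sqrt{dnqE}.$$

For an RW expert with $\sigma^2=1$, use $E\le n+d$. For a stationary expert, use $E\le n$ and $\log(1+x)\le\sqrt x$. The stationary bound extends to a window starting at any slot $s$, because $P_s\preceq\sigma^2I$ and both covariance updates are monotone in $\preceq$.

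Under (10), $I\preceq P_t^{-1}\preceq(1+T)I$, and each time update raises $\log\det P$ by at most $d\log(1/\gamma)$. Telescoping gives the last bound. ∎

*Lemma 5.* Let $f=\max W$, and put $F_s=1+\lambda\sum_{t=s+1}^f\Phi_t(u)$. Suppose that $\Phi_s(u)>F_s$ throughout $W$. Then $F_{s-1}\ge(1+\lambda)F_s$ and $F_f=1$. So the potential at the first slot of $W$ exceeds $(1+\lambda)^{|W|-1}$, a contradiction. Hence some $s\in W$ has $\Phi_s(u)\le F_s$.

The hypothesis gives $\Phi_t^+(u)\ge(1+\lambda)\Phi_{t+1}(u)-2b$. For $t'\ge f$, it follows that

$$\sum_{t=s}^{t'}\big[\Phi_t(u)-\Phi_t^+(u)\big]\le\Phi_s(u)-\lambda\sum_{t=s+1}^{f}\Phi_t(u)+2b(t'-s+1)\le1+2b(t'-s+1).\qquad∎$$

### 6.6 Proof of Theorem 3

*Part (a).* Take $\sigma^2=1$, $0<q\le1$ and $n=\lceil q^{-1/2}\rceil$. Let $\tilde u_t$ be the average of $u_{t-n+1},\dots,u_t$, with $u_r=u_1$ for $r<1$.

The increments of $\tilde u$ have norm at most $2/n$, and at most $Sn$ of them are nonzero. Also $\tilde u_t\ne u_t$ on at most $Sn$ slots, each of which adds at most $2$ to the loss. By (4), (7) and Lemma 4, the expert's regret is at most

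$$\frac12\sum_t\log(1+v_t)+\frac12+\frac{2S}{qn}+2Sn=O\Big(d\log\big(1+\tfrac Td\big)+T\sqrt{dq}+\frac S{\sqrt q}\Big).$$

Since $d\le\sqrt T$, the first term is at most $4d^{3/4}T^{1/4}\le4d^{1/4}\sqrt T$. Any $q$ within a factor $2$ of $S/(T\sqrt d)$ now gives the claim. The bank $q\in\{2^{-i}:0\le i\le\lceil2\log_2T\rceil\}$ contains such a value, and (9) applies with $S'=0$.

*The banks for (b) and (c).* Let $\Lambda=20\log T$. Both banks contain the memoryless expert with $a=0$ and $\sigma^2=q=1$, which is also (10) with $\gamma=0$. Its regret is at most $1$ per slot.

For each integer $r$ with $2\Lambda\le2^r\le T$, put $\lambda=\Lambda/2^r$ and add one expert:

- in (b), the stationary expert with $a=1-2\lambda$ and $\sigma^2=(\lambda/d)^{1/3}$, for which $2\lambda\sigma^2\le q\le4\lambda\sigma^2$;
- in (c), the expert (10) with $\gamma=1/(1+\lambda)$.

Fix $\|u\|\le1$. Both experts satisfy the recursion in Lemma 5, as follows.

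In (b), apply (11) to the decompositions

$$\mu_{t+1}-u=a(\mu_t^+-u)-(1-a)u,\qquad P_{t+1}=\big(a^2P_t^++\tfrac q2I\big)+\tfrac q2I.$$

Since $P_t^+\preceq\sigma^2I$, the first matrix dominates $a^2(1+\lambda)P_t^+$. This gives the recursion with $b=4\lambda/\sigma^2$.

In (c), $\Phi_{t+1}(u)$ is the quadratic $\gamma\Phi_t^+(u)+(1-\gamma)\|u\|^2$ minus its nonnegative minimum. This gives the recursion with $b=\lambda$.

In both cases $\sigma^{-2}\le T$, so (5) implies

$$\Phi_t(u)\le\sigma^{-2}+T(4+b)\le T^5=e^{\Lambda/4}\le(1+\lambda)^{2^r-1}.$$

Lemma 5 therefore applies to expert $r$ on every window of $2^r$ slots.

*The expert path.* Take a maximal segment on which the benchmark equals a fixed $u$, and number its slots $1,\dots,n$. For each $r$ in the bank whose window $W_r=[2^r,2^{r+1})$ fits in the segment, let $s_r\in W_r$ be the slot from Lemma 5.

Follow expert $r$ from $s_r$ through $s_{r+1}-1$, or to the end of the segment if $r$ is the last such index. This stretch reaches $\max W_r$ and has at most $2^{r+2}$ slots. Use the memoryless expert on the $O(\Lambda)$ slots that remain.

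By (4) and Lemmas 4 and 5, the regret on stretch $r$ in (b) is

$$O\Big(\sqrt{\Lambda d\sigma^22^r}+\Lambda/\sigma^2\Big)=O\big(\Lambda^{2/3}(d2^r)^{1/3}\big),$$

and in (c) it is $O(d\Lambda)$. Summing over $r$, the segment costs $O(\Lambda+\Lambda^{2/3}(dn)^{1/3})$ in (b), and $O(d\log^2T)$ in (c).

Finally, sum over the at most $S+1$ segments, using concavity of $n^{1/3}$. The path has $O(S\log T)$ switches, so (9) adds $O(S\log^2T)$. ∎
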